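# Superlinear Convergence and Mesh Independence for a Class of Exponentially Ill-Posed Least Squares Problems with Norm Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The mesh independence theory of the norm constrained Gauss–Newton method rests on a coercivity condition at the solution. We treat problems whose linearization is only logarithmically stable. We assume that the exact solution lies in the interior of the ball, and that rough perturbations and linearization errors can be imitated by smooth perturbations, up to an exponentially small defect in the data. The undamped method then converges locally superlinearly in a weak norm until it reaches a level set by noise and discretization. The neighborhood and the order are independent of both, and $O(\log\log\log(1/\delta))$ steps suffice at noise level $\delta$. The discretization of the unknown enters the final error algebraically. The discrete iterates approximate the exact ones uniformly in the iteration index. We verify the assumptions for the identification of a grounded inclusion with $H^s$ boundary, $s\ge 6$, from one nonnegative current. With complex valued steps and a constraint of sufficiently high Sobolev order, they also hold for a smooth sound-soft obstacle and the far field of one plane wave, at every wave number.

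## 1 Introduction

We study the Gauss–Newton method and its discretizations for problems

$$\min_{\|x\|\le R}\ \|F(x)-y\|^2 \tag{1.1}$$

in which the unknown depends on the data with a logarithmic modulus of continuity. Here $x$ belongs to a real Hilbert space $X$, and $y$ to a real or complex Hilbert space $Y$. The exact data are $y_*=F(x_*)$, and $\|y-y_*\|\le\delta$. A typical case is the determination of an inaccessible boundary from a remote measurement. Errors are measured in a second Hilbert norm $|x|\le\|x\|$. In the examples, $\|\cdot\|$ is an $H^s$ norm and $|\cdot|$ is the $L^2$ norm.

Let $Z=X$ if $Y$ is real. If $Y$ is complex, let $Z$ be the complexification of $X$, and extend $F'(x)$ complex linearly. We write $B_r=\{z\in Z:\|z\|\le r\}$ and

$$L(x)z=F(x)+F'(x)(z-x).$$

**Algorithm**

(0) Choose $x_0\in X\cap B_R$ and put $\ell=0$.

(1) Compute a solution $z_{\ell+1}$ of

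$$\min_{z\in B_R}\ \|L(x_\ell)z-y\|^2. \tag{1.2}$$

(2) Put $x_{\ell+1}=\operatorname{Re}z_{\ell+1}$. Stop if $|x_{\ell+1}-x_\ell|<\mathrm{TOL}$.

(3) Increase $\ell$ and return to (1).

For real $Y$ this is the iteration of Heinkenschloss [8], who proved local convergence and extended the mesh independence principle of [2] to it. His hypothesis requires $\gamma_*+\mu_*>0$, where $\gamma_*$ is a lower bound for $F'(x_*)^*F'(x_*)$ and $\mu_*$ is the Lagrange multiplier. For a compact derivative and exact data both numbers vanish. The theory therefore does not say whether the method stays fast when the mesh is refined and the noise decreases together.

Kaltenbacher and Previatti de Souza [13] analyze the same iteration without coercivity; see also [12]. Under the tangential cone condition with constant below $1/3$, they obtain subsequential convergence and termination after $O(\log(1/\delta))$ steps. This condition fails already for a circular inclusion (section 4).

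For the iteratively regularized Gauss–Newton method, Hohage [9] derived logarithmic rates under a structural assumption on $F'$. The corresponding error bound decays like a power of $\ell$. A Lipschitz derivative suffices if the initial error has a small preimage under $F'(x_*)^*$ [10], but this is a very strong requirement for an exponentially smoothing operator. In scattering there are also Newton type schemes built on a continuation of the field towards the obstacle [4], [15], [18]. We know of no earlier theorem on superlinear convergence or mesh independence of the Gauss–Newton method for these problems.

As in [8], let $X_M\subset X$ be a closed subspace and $F_N$ a differentiable approximation of $F$. Let $Z_M\subset Z$ be the corresponding subspace, $P_M$ the orthogonal projection onto it, and $L_N$ the linearization of $F_N$. The discretized problem is

$$\min_{x\in X_M\cap B_R}\ \|F_N(x)-y\|^2. \tag{1.3}$$

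Its iterate $x^{MN}_{\ell+1}$ is the real part of any solution of

$$\min_{z\in Z_M\cap B_R}\ \|L_N(x_\ell^{MN})z-y\|^2. \tag{1.4}$$

The assumptions involve positive constants $\epsilon_0,t_0,c_0,c_1,q$ and exponents $1\le a<b$ and $1<p<2$. We set

$$U=\{x\in X\cap B_R:\ |x-x_*|\le\epsilon_0\},\qquad \kappa(t)=\exp(-c_0t^{-1/q}).$$

Conditions (A2)–(A4) are required for all $x,x'\in U$ and $0<t\le t_0$.

**Assumptions**

(A1) $\|x_*\|<R$. The map $F$ is Fréchet differentiable near $U$, both $F$ and $F'$ are bounded on $U$, and $F$ is continuous on $U$ with respect to $|\cdot|$.

(A2) If $h\in B_{2R}$ and $\|F'(x)h\|\le\kappa(t)$, then $|h|\le t$.

(A3) For every $h\in Z$ there is $\tilde h\in Z$ with

$$|\tilde h|\le c_1|h|,\qquad \|\tilde h\|\le c_1t^{-a}|h|,\qquad \|F'(x)(h-\tilde h)\|\le\kappa(t)^3|h|.$$

(A4) If $z\in B_R$ and $|x'-x|\max\{|x'-x|,|z-x|\}\le t^{2/p}$, there is $r\in Z$ with

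$$|r|\le t^b,\qquad \|L(x')z-L(x)(z+r)\|\le\kappa(t)^3.$$

(A5) $\|F(x)-F_N(x)\|\le\rho_Y$ and $\|(F'(x)-F_N'(x))h\|\le\rho_Y\|h\|$ for $x\in U\cap X_M$ and $h\in Z_M$.

(A6) $|h-P_Mh|\le\rho_X\|h\|$ for $h\in Z$.

Condition (A2) is logarithmic stability of the linearized problem. Condition (A4) is an approximate form of the range invariance used in [20]. Enlarging the space of unknowns to obtain such a property, as we do for complex $Y$, is in the spirit of [11]. Condition (A3) provides a smoothing which the data hardly see. It recalls the smoothing operators of Nash and Moser [17], but occurs only in the proofs.

We always suppose $\delta+\rho_Y<1$ and collect all perturbations in

$$\tau=\rho_X^{1/a}+|\log(\delta+\rho_Y)|^{-q}, \tag{1.5}$$

where the last term is zero if $\delta+\rho_Y=0$. Under (A1)–(A6), for small $\tau$ and a starting point in a fixed $|\cdot|$-neighborhood of $x_*$, we prove

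$$|x^{MN}_{\ell+1}-x_*|\le\max\{2|x_\ell^{MN}-x_*|^p,\ c_2\tau\}.$$

Treating the linearization error as noise would only turn an error $e$ into $|\log e|^{-q}$. The gain comes from the unused part of the ball. It contains a point close to $x_*$ that solves the linearized equation with exponential accuracy, and a minimizer must do at least as well.

Section 2 contains this convergence theorem. In section 3 we compare discrete and exact iterates and their iteration counts. In section 4 we verify (A1)–(A4) for two boundary identification problems. All results are local.

## 2 Local Convergence

In this section and the next, (A1)–(A6) are in force. Constants may depend on $F$, $x_*$, $R$ and the quantities in (A1)–(A4), but not on $M$, $N$, $y$ or $\ell$. The undiscretized method is the case $X_M=X$, $F_N=F$, $\rho_X=\rho_Y=0$.

By (1.5),

$$\rho_X\le\tau^a,\qquad \delta+\rho_Y\le\exp(-\tau^{-1/q}). \tag{2.1}$$

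For $x\in U\cap X_M$ and $z\in Z_M\cap B_R$, (A5) gives

$$\|(L_N(x)z-y)-(L(x)z-y_*)\|\le(1+2R)(\delta+\rho_Y). \tag{2.2}$$

The first lemma moves a trial point to another linearization and into the discrete space, while almost preserving its residual.

**Lemma 2.1** *Let $t,x,x',z$ satisfy the hypothesis of (A4). Suppose that $2c_1\rho_X\le t^a$ and $\xi:=t^b+R\rho_X\le1/2$. Then there is $\hat z\in Z_M$ with*

$$\|\hat z\|\le\|z\|+2c_1t^{-a}\xi,\qquad |\hat z-z|\le(2c_1+2)\xi,\qquad \|L(x')z-L(x)\hat z\|\le2\kappa(t)^3.$$

**Proof:** Take $r$ from (A4) and put $h_0=z-P_Mz+r$, so that $|h_0|\le\xi$. Given $h_i$, take $\tilde h_i$ from (A3) and put $h_{i+1}=\tilde h_i-P_M\tilde h_i$. By (A6),

$$|h_{i+1}|\le\rho_Xc_1t^{-a}|h_i|\le|h_i|/2.$$

Hence $|h_i|\le2^{-i}\xi$ and $\|h_{i+1}\|\le\|\tilde h_i\|\le c_1t^{-a}2^{-i}\xi$. Define

$$\hat z=P_Mz+\sum_{i\ge0}P_M\tilde h_i .$$

The first assertion is immediate. The second follows from $|P_M\tilde h_i|\le c_1|h_i|+|h_{i+1}|$. Finally, $z+r-\hat z=\sum_{i\ge0}(h_i-\tilde h_i)$ with convergence in $Z$. Therefore

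$$\|F'(x)(z+r-\hat z)\|\le2\xi\kappa(t)^3\le\kappa(t)^3,$$

and (A4) gives the third assertion. □

**Theorem 2.2** *Let (A1)–(A6) hold. There are $\epsilon_1,\bar\tau,c_2>0$ with the following property. If $\tau\le\bar\tau$, $x_0^{MN}\in X_M\cap B_R$ and $|x_0^{MN}-x_*|\le\epsilon_1$, then all iterates exist and stay in $U$. The errors $e_\ell=|x_\ell^{MN}-x_*|$ satisfy*

$$e_{\ell+1}\le\max\{2e_\ell^{\,p},\,c_2\tau\},\qquad e_\ell\le\max\{2^{-p^\ell},\,c_2\tau\}. \tag{2.3}$$

*In particular, the undiscretized method with exact data converges to $x_*$ in the norm $|\cdot|$ with order at least $p$.*

**Proof:** The subproblems are solvable, since a continuous convex function attains its minimum on a closed ball of a Hilbert space.

Let $x\in U\cap X_M$, let $z^+$ solve (1.4) at $x$, and let $t>0$ satisfy

$$\max\{|x-x_*|^p,\ c_2\tau/2\}\le t\le t_1.$$

We fix $c_2$ large and $t_1\le\min\{t_0,1\}$ small. By (2.1) we then have $\delta+\rho_Y\le\kappa(t)^3$, and

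$$t^{-a}\xi\le t_1^{\,b-a}+R(2/c_2)^a$$

is as small as we wish. Thus Lemma 2.1 applies with $x'=z=x_*$. Since $\|x_*\|<R$ and $L(x_*)x_*=y_*$, it gives $\hat z\in Z_M\cap B_R$ with

$$|\hat z-x_*|\le t^a\le t,\qquad \|L(x)\hat z-y_*\|\le2\kappa(t)^3.$$

The minimality of $z^+$ and two applications of (2.2) yield $\|L(x)z^+-y_*\|\le(4+4R)\kappa(t)^3$. For small $t_1$ it follows that

$$\|F'(x)(z^+-\hat z)\|\le(6+4R)\kappa(t)^3\le\kappa(t).$$

Now (A2) gives $|z^+-\hat z|\le t$. Since $x_*$ is real, $|\operatorname{Re}z^+-x_*|\le2t$.

Choose $\epsilon_1\le\epsilon_0$ with $\epsilon_1^p\le t_1$ and $2^{1/(p-1)}\epsilon_1\le1/2$. Choose $\bar\tau\le1/3$ with $c_2\bar\tau\le\min\{\epsilon_1,t_1\}$. Then

$$2e^p<e\qquad\text{for }0<e\le\epsilon_1. \tag{2.4}$$

Taking the infimum over admissible $t$ proves the first inequality in (2.3), and (2.4) shows that $e_\ell\le\epsilon_1$ persists. By induction, $e_\ell\le\max\{2^{-1/(p-1)}2^{-p^\ell},c_2\tau\}$. □

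**Remarks**

(1) The level $c_2\tau$ is reached after $O(\log\log(1/\tau))$ steps. Since $\tau\ge|\log\delta|^{-q}$, this is $O(\log\log\log(1/\delta))$ on all sufficiently fine meshes.

(2) Later iterates remain within this level. Neither early stopping nor knowledge of $\delta$ is needed for stability. We do not assert that the sequence has a limit when $\tau>0$.

(3) Consider nested spaces $X_M$ with levels $\bar\tau\ge\tau_1\ge\tau_2\ge\dots$ such that $\tau_{i+1}\ge2c_2^{p-1}\tau_i^p$. By (2.3), one step on mesh $i+1$ reduces an error $c_2\tau_i$ to $c_2\tau_{i+1}$. A refinement strategy therefore needs only one linearized problem on each new mesh.

The theorem also gives local uniqueness and stability for the nonlinear equation.

**Corollary 2.3** *Let (A1)–(A4) hold, $x\in X\cap B_R$ and $|x-x_*|\le\epsilon_1$. If $\|F(x)-y_*\|\le\delta$ and $\delta$ is sufficiently small, then $|x-x_*|\le c_2|\log\delta|^{-q}$.*

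**Proof:** For the data $y=F(x)$, the point $x$ solves the undiscretized subproblem at $x$. Apply (2.3) and (2.4). □

## 3 Mesh Independence

From now on $x_\ell$ denotes the undiscretized iterates for the exact data $y_*$. They are unique, because (A2) makes $F'(x)$ injective. We compare them with the iterates $x_\ell^{MN}$ for the data $y$.

A direct use of (A2) would lose a logarithm in every step. The next lemma shows that the step is in fact Hölder continuous in the linearization point. As in [8], the multiplier of the constraint supplies convexity. Here we need no lower bound for it.

**Lemma 3.1** *Let (A1)–(A6) hold. There are $C>0$ and $\theta\in(0,1)$ such that the following is true. If $z^+$ solves (1.2) at $x\in U$ with data $y_*$, and $z'$ solves (1.4) at $x'\in U\cap X_M$, then*

$$|z^+-z'|\le C\,(|x-x'|+\tau)^\theta.$$

**Proof:** It suffices to prove $|z^+-z'|\le C\sigma^\theta$ for every $\sigma>|x-x'|+\tau$. Since $|z^+-z'|\le2R$, we may assume that $\sigma$ is small. Fix $0<\theta_1<\min\{p/2,a/b\}$ and put $t=\sigma^{\theta_1}$. By (2.1),

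$$2R|x-x'|\le t^{2/p},\qquad \rho_X\le t^b,\qquad \delta+\rho_Y\le\kappa(t)^3.$$

Thus Lemma 2.1 applies to every $z\in B_R$, with $x$ and $x'$ in either order. It increases the norm by at most

$$\eta=2c_1(1+R)t^{b-a}<R.$$

Let $\phi(z)=\|L(x)z-y_*\|^2$, and let $z^-$ minimize $\phi$ on $B_{R-\eta}$, with multiplier $\mu\ge0$. Lemma 2.1 turns $z^-$ into a feasible point of (1.4) at $x'$. The minimality of $z'$ and (2.2) then give

$$\|L(x')z'-y_*\|\le\phi(z^-)^{1/2}+C\kappa(t)^3.$$

A second application of Lemma 2.1, now to $z'$, gives $\hat z\in B_{R+\eta}$ with

$$|\hat z-z'|\le Ct^b,\qquad \phi(\hat z)^{1/2}\le\phi(z^-)^{1/2}+C\kappa(t)^3.$$

By (A1), $\phi(z^-)$ is bounded. Hence $\phi(\hat z)\le\phi(z^-)+\kappa(t)^2$ for small $t$. Clearly also $\phi(z^+)\le\phi(z^-)$.

The Kuhn–Tucker conditions for $z^-$ imply, for all $z\in Z$,

$$\phi(z)-\phi(z^-)=\|F'(x)(z-z^-)\|^2+\mu\left(\|z-z^-\|^2-\|z\|^2+(R-\eta)^2\right).$$

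For $z=\hat z$ and for $z=z^+$ we obtain

$$\|F'(x)(z-z^-)\|^2+\mu\left(\|z-z^-\|^2-4R\eta\right)\le\kappa(t)^2.$$

So either $\|z-z^-\|^2\le4R\eta$, or $\|F'(x)(z-z^-)\|\le\kappa(t)$. In the second case (A2) applies, since $\|z-z^-\|\le2R$. In both cases

$$|z-z^-|\le\max\{2\sqrt{R\eta},\,t\}.$$

The triangle inequality gives the assertion with $\theta=\theta_1\min\{1,(b-a)/2\}$. □

**Theorem 3.2** *Let (A1)–(A6) hold and $0<\tau\le\bar\tau$. Let $x_0\in X\cap B_R$ and $x_0^{MN}\in X_M\cap B_R$ lie within $|\cdot|$-distance $\epsilon_1$ of $x_*$, and let $|x_0-x_0^{MN}|\le R\tau$. With $\zeta=\log p/\log(p/\theta)$ we have*

$$|x_\ell-x_\ell^{MN}|\le C\min\left\{\tau^{\theta^\ell},\ 2^{-|\log\tau|^\zeta}\right\}\qquad\text{for all }\ell. \tag{3.1}$$

**Proof:** Put $\sigma_\ell=|x_\ell-x_\ell^{MN}|+\tau$. Both sequences stay in $U$, so Lemma 3.1 gives $\sigma_{\ell+1}\le C\sigma_\ell^\theta$ with $C\ge1$. Therefore $\sigma_\ell\le C^{1/(1-\theta)}\sigma_0^{\theta^\ell}$, which proves the first bound.

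Define the real number $\ell_0$ by $(p/\theta)^{\ell_0}=|\log\tau|$. Then

$$p^{\ell_0}=\theta^{\ell_0}|\log\tau|=|\log\tau|^\zeta.$$

For $\ell\le\ell_0$ the second bound follows from the first. For $\ell\ge\ell_0$ it follows from Theorem 2.2, which gives $|x_\ell-x_\ell^{MN}|\le2\cdot2^{-p^\ell}+c_2\tau$. □

The condition $|x_0-x_0^{MN}|\le R\tau$ holds for $x_0^{MN}=P_Mx_0$. The uniform bound in (3.1) is weaker than the linear bound available under coercivity [8]. It still tends to zero with $\tau$, and so the argument of [2], [8] for iteration counts applies. Put

$$d_\ell=|x_{\ell+1}-x_\ell|,\qquad \ell(\mathrm{TOL})=\min\{\ell:\ d_\ell<\mathrm{TOL}\},$$

and define $d_\ell^{MN}$ and $\ell^{MN}(\mathrm{TOL})$ in the same way.

**Corollary 3.3** *Under the assumptions of Theorem 3.2,*

$$\ell^{MN}(\mathrm{TOL})\le1+\log_p\log_2(2/\mathrm{TOL})\qquad\text{for }2c_2\tau<\mathrm{TOL}<1.$$

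*If $\mathrm{TOL}>0$ is fixed and differs from all $d_\ell$, then $\ell^{MN}(\mathrm{TOL})=\ell(\mathrm{TOL})$ for all meshes and data with sufficiently small $\tau$.*

**Proof:** By (2.3), $d_\ell^{MN}\le2\max\{2^{-p^\ell},c_2\tau\}$. This gives the first assertion. By (3.1), $d_\ell^{MN}\to d_\ell$ as $\tau\to0$. Hence the finitely many strict inequalities between $\mathrm{TOL}$ and $d_0,\dots,d_{\ell(\mathrm{TOL})}$ are preserved. □

For real $Y$, the iteration also locates the solutions of the discretized nonlinear problem.

**Theorem 3.4** *Let (A1)–(A6) hold, let $Y$ be real and $X_M$ finite dimensional. For sufficiently small $\tau$, problem (1.3) has a local minimizer with $|x-x_*|<\epsilon_1$. Every Kuhn–Tucker point $x_*^{MN}$ of (1.3) in this neighborhood satisfies*

$$|x_*^{MN}-x_*|\le c_2\left(\rho_X^{1/a}+|\log(\delta+\rho_Y)|^{-q}\right).$$

**Proof:** A Kuhn–Tucker point of (1.3) solves the convex problem (1.4) formed at that point. The estimate therefore follows from (2.3) and (2.4).

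For existence, minimize the objective on the compact set $\{x\in X_M\cap B_R:|x-x_*|\le\epsilon_1\}$, which contains $P_Mx_*$. A minimizer $x$ satisfies

$$\|F(x)-y_*\|\le\|F(P_Mx_*)-y_*\|+2(\delta+\rho_Y).$$

By (A1) and (A6), the right side tends to zero with $\tau$. Corollary 2.3 gives $|x-x_*|<\epsilon_1$, so $x$ is a local minimizer of (1.3). □

## 4 Examples

We now verify (A1)–(A4) for the identification of a boundary with a Dirichlet condition. Condition (A5) concerns the forward solver and remains an assumption.

Let $D\subset\subset\Omega$ be bounded $C^\infty$ domains in $\mathbb R^d$, $d\in\{2,3\}$, with $\Omega\setminus\bar D$ connected. Let $\Gamma=\partial D$ have outer normal $n$. Fix an open interval $I\ni0$ such that $(\omega,\sigma)\mapsto\omega+\sigma n(\omega)$ maps $\Gamma\times I$ diffeomorphically into $\Omega$. A function $x:\Gamma\to I$ describes the boundary

$$\Gamma_x=\{\omega+x(\omega)n(\omega):\ \omega\in\Gamma\}.$$

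If $\Gamma$ is a sphere, this is the usual description of starlike boundaries. Let $\Omega_x$ be the part of $\Omega$ outside $\Gamma_x$, and let $\nu$ be the normal of $\Gamma_x$ pointing into $\Omega_x$. Functions on $\Gamma_x$ are identified with functions on $\Gamma$. For an integer $s\ge6$ we take

$$X=H^s(\Gamma),\qquad \|h\|_i=\|(1-\Delta_\Gamma)^{i/2}h\|_{L^2(\Gamma)},\qquad \|\cdot\|=\|\cdot\|_s,\qquad|\cdot|=\|\cdot\|_0.$$

The state $u_x\in V_x=\{v\in H^1(\Omega_x):v=0\text{ on }\Gamma_x\}$ solves

$$\mathfrak a_x(u_x,v):=\int_{\Omega_x}(\nabla u_x\cdot\nabla v-k^2u_xv)-\int_{\partial\Omega}(Tu_x)v=\int_{\partial\Omega}fv\qquad\forall v\in V_x. \tag{4.1}$$

We put $F(x)=\mathcal Cu_x$, where $\mathcal C$ acts on the trace on $\partial\Omega$.

**Example 1** (grounded inclusion). All functions are real, $k=0$, $T=0$, and $f\in L^2(\partial\Omega)$ is a nonzero current. The operator $\mathcal C$ is the restriction to a nonempty open set $\Sigma\subset\partial\Omega$, and $Y=L^2(\Sigma)$.

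**Example 2** (sound-soft obstacle). Here $k>0$, $\Omega$ is a ball, and $T$ is the Dirichlet-to-Neumann map of radiating solutions outside $\Omega$. For a plane wave $u^i$ we take $f=\partial_ru^i-Tu^i$. The operator $\mathcal C$ gives the far field of the radiating extension, in the complex space $Y=L^2(S^{d-1})$. Up to the fixed term $\mathcal Cu^i$, $F(x)$ is the far field pattern of the obstacle.

In both cases (4.1) is well posed, by coercivity or by the Fredholm alternative and Rellich's lemma [5]. The map $F$ is Fréchet differentiable with respect to the $C^1$ norm. By [14], [21], $F'(x)h=\mathcal Cv$, where $v\in H^1(\Omega_x)$ solves

$$\mathfrak a_x(v,\cdot)=0\text{ on }V_x,\qquad v=g_xh\text{ on }\Gamma_x,\qquad g_x:=-n\cdot\nabla u_x|_{\Gamma_x}. \tag{4.2}$$

We say that $g_{x_*}$ *vanishes at most to order $m$* if at every point some derivative of order at most $m$ is nonzero.

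In Example 1 with $f\ge0$, the maximum principle and Hopf's lemma give $m=0$. In both examples a finite $m$ exists whenever $x_*\in C^\infty$. Otherwise, by compactness, $\partial_\nu u_{x_*}$ would vanish to infinite order at some point, and by the equation so would $u_{x_*}$. Its odd reflection in normal coordinates solves an elliptic equation with Lipschitz principal coefficients. Strong unique continuation [3] would then give $u_{x_*}=0$, contrary to $f\ne0$.

**Theorem 4.1** *Let $x_*\in H^s(\Gamma)$ have values in $I$, and let $R>\|x_*\|_s$. Suppose that $g_{x_*}$ vanishes at most to order $m$ and that $s\ge6(m+1)$. Put $\gamma=1+m/(s-3)$. Let $\beta=1$ in Example 1, and let $\beta>1$ in Example 2. Then (A1)–(A4) hold with*

$$q=\frac s{\beta\gamma},\qquad a=\beta\gamma^2,\qquad\text{and every }p\text{ with}\quad 1<p<p_*:=\frac{2(s-2)}{\beta\gamma(\gamma s+m+1)}.$$

The range of $p$ is nonempty if $\beta$ equals or is close to $1$. For $m=0$ this is clear. For $m\ge1$ we have $\gamma(\gamma s+m+1)<14s/9<2(s-2)$. Moreover $p_*\to2/\beta$ as $s\to\infty$ with $m$ fixed.

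We prepare the proof with five lemmas, all under the hypotheses of the theorem. Put $j=s-3$, so that $\gamma j=j+m$. By interpolation and Sobolev embedding, $U$ lies in an arbitrarily small $C^{j+1,1/2}$ neighborhood of $x_*$ if $\epsilon_0$ is small. Transformation to $\Omega_{x_*}$ shows that the forms $\mathfrak a_x$ are uniformly invertible and that (A1) holds. By Schauder estimates [7], $u_x$ is uniformly bounded in $C^{j+1,1/2}$ near $\Gamma_x$. Hence $g_x$ is bounded in $C^{j,1/2}$ and, by compactness, close to $g_{x_*}$ in $C^j$.

Below, $\lambda$ is any sufficiently large number. The constants $c,C>0$ are independent of $\lambda$ and of $x\in U$.

**Lemma 4.2** *For $h\in H^1(\Gamma)$,*

$$\|h\|_0\le C\lambda^m\|g_xh\|_0+C\lambda^{-1}\|h\|_1.$$

**Proof:** Cover $\Gamma$ with bounded overlap by coordinate cubes $Q$ of side $1/\lambda$. Let $P$ be the Taylor polynomial of $g_x$ of degree $m$ at the center of $Q$. One of its coefficients is bounded away from zero. By equivalence of norms on polynomials, the root mean square of $P$ on $Q$ is comparable to $\max_Q|P|\ge c\lambda^{-m}$. Since $|g_x-P|\le C\lambda^{-m-1}$, the same holds for $g_x$. The mean value $\bar h$ of $h$ on $Q$ thus satisfies

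$$\|\bar h\|_{L^2(Q)}\le\frac{C\|g_x\bar h\|_{L^2(Q)}}{\max_Q|g_x|}\le C\lambda^m\|g_xh\|_{L^2(Q)}+C\|h-\bar h\|_{L^2(Q)}.$$

Apply Poincaré's inequality and sum the squares. □

Let $\varrho$ be the distance from $\Gamma_x$ in $\Omega_x$, and put $S_r=\{\varrho<r\}$. Fix $r_0$ so that normal coordinates exist on $S_{2r_0}$ for all $x\in U$. Write

$$\mathcal M(v)=\max_{\varrho=r_0}\,(|v|+|\nabla v|).$$

The next lemma consists of two boundary Carleman estimates, compare [16]. We prove them by a weighted energy argument of the kind used in [6].

**Lemma 4.3** *Let $v\in C^2(\overline{S_{r_0}})$ solve $\Delta v+k^2v=0$. Its trace on $\Gamma_x$ satisfies*

$$\|v\|_0\le C\lambda^{-1}\|v\|_1+e^{C\lambda}\mathcal M(v). \tag{4.3}$$

*If this trace vanishes, then*

$$\|v\|_{L^2(S_{2/\lambda})}\le C\lambda^{-3/2}\left(\|\partial_\nu v\|_0+e^{-c\lambda}\mathcal M(v)\right). \tag{4.4}$$

**Proof:** Write $\Delta=\partial_\varrho^2+H\partial_\varrho+\Delta_\varrho$, where $H$ is bounded and $\Delta_\varrho$ is the Laplace–Beltrami operator of the level surface. Primes denote $\partial_\varrho$, $\nabla_\varrho$ is the tangential gradient, and unmarked norms are $L^2$ norms on the level surface.

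Let $V=e^{\Phi(\varrho)}v$ with $\Phi(0)=0$, $\varphi=\Phi'$ and $|\varphi|\ge1$. Then

$$V''+\varphi^2V+\Delta_\varrho V=2\varphi V'+\varphi'V-H(V'-\varphi V)-k^2V.$$

Put $G=\|V'\|^2+\varphi^2\|V\|^2$ and $E=G-\|\nabla_\varrho V\|^2$. Differentiation and tangential integration by parts give

$$E'=4\varphi\|V'\|^2+2\varphi\varphi'\|V\|^2+2\varphi'\operatorname{Re}\langle V,V'\rangle+\mathcal E.$$

The term $\mathcal E$ collects the contributions of $H$, of $k^2$ and of the derivative of the surface metric. It satisfies

$$|\mathcal E|\le K(G+\|\nabla_\varrho V\|^2)=K(2G-E),$$

with $K$ independent of $\varphi$.

Choose $\varphi=\pm\lambda e^{\pm2K\varrho}$, so that $\varphi'=2K|\varphi|$. The mixed term is at most $2KG$ in modulus. Hence

$$\pm E'-KE\ge(4|\varphi|-4K)\|V'\|^2\ge c\lambda\|V'\|^2. \tag{4.5}$$

With the upper sign, $e^{-K\varrho}E$ is nondecreasing. On $\Gamma_x$ we obtain

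$$\lambda^2\|v\|^2-\|\nabla_0v\|^2\le E(0)\le G(r_0)\le e^{C\lambda}\mathcal M(v)^2,$$

which proves (4.3).

Now take the lower sign and let $v=0$ on $\Gamma_x$. Then $E(0)=\|\partial_\nu v\|^2$ and $-E(r_0)\le Ce^{-c\lambda}\mathcal M(v)^2$. Multiplying (4.5) by $e^{K\varrho}$ and integrating gives

$$\lambda\int_0^{r_0}\|V'\|^2\,d\varrho\le C\|\partial_\nu v\|^2+Ce^{-c\lambda}\mathcal M(v)^2.$$

Since $V(0)=0$ and $e^\Phi\ge e^{-2}$ on $S_{2/\lambda}$, Poincaré's inequality in $\varrho$ proves (4.4). □

**Lemma 4.4** *For $h\in Z$,*

$$\|h\|_0\le C\lambda^{-s}\|h\|_s+\exp(C\lambda^{\beta\gamma})\,\|F'(x)h\|.$$

**Proof:** Let $v$ solve (4.2). It is $C^2$ up to $\Gamma_x$, and $\|v\|_{H^1(\Omega_x)}\le C\|g_xh\|_1$. We first show that

$$\mathcal M(v)\le\exp(C\lambda^\beta)\|\mathcal Cv\|+e^{-\lambda}\|v\|_{H^1(\Omega_x)}. \tag{4.6}$$

We use the interior stability estimates of [1], combined with interior regularity, in the following form. Let $\Delta v+k^2v=0$ in a smooth bounded connected domain $\Omega'$. On a fixed compact subset, the $C^1$ norm of $v$ is at most

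$$C\varepsilon^\vartheta\|v\|_{H^1(\Omega')}^{1-\vartheta}\qquad\text{for some }\vartheta\in(0,1).$$

Here $\varepsilon$ may be the $L^2$ norm of $v$ on a fixed open subset, or the $H^{1/2}\times H^{-1/2}$ norm of its Cauchy data on a fixed open part of the boundary. By Young's inequality, the bound is at most $e^{C\lambda}\varepsilon+e^{-\lambda}\|v\|_{H^1(\Omega')}$. For small $\epsilon_0$, the surfaces $\{\varrho=r_0\}$ lie in a fixed compact subset of a fixed domain $\Omega'\subset\Omega_x$ bordering on all of $\partial\Omega$.

In Example 1 the Neumann data vanish on $\partial\Omega$. Boundary regularity and interpolation bound the Cauchy data on a smaller part of $\Sigma$ by $C\|\mathcal Cv\|^{1/2}\|v\|_{H^1(\Omega_x)}^{1/2}$. This gives (4.6).

In Example 2, extend $v$ as a radiating solution and expand it in spherical harmonics. Let $r_1$ be the radius of $\Omega$. By their large order asymptotics [5], the radial Hankel factors satisfy

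$$|H_l(kr_1)|\le(C(l+1))^{l+1},\qquad |H_l(kr)/H_l(kr_1)|\le C2^{-l}\quad(2r_1\le r\le3r_1).$$

Splitting the series at degree $l\ge1$ gives

$$\|v\|_{L^2(2r_1<r<3r_1)}\le(Cl)^l\|\mathcal Cv\|+C2^{-l}\|v\|_{H^1(\Omega_x)}.$$

Enlarge $\Omega'$ up to radius $3r_1$ and take $l$ to be a large multiple of $\lambda$. Since $\beta>1$, we obtain (4.6).

Insert (4.6), with a large multiple of $\lambda$, into (4.3). This yields

$$\|g_xh\|_0\le C\lambda^{-1}\|g_xh\|_1+\exp(C\lambda^\beta)\|F'(x)h\|.$$

For $0<i<i'$, interpolation gives

$$C\lambda^{-i}\|\cdot\|_i\le\tfrac14\|\cdot\|_0+C'\lambda^{-i'}\|\cdot\|_{i'}. \tag{4.7}$$

We may therefore replace the first term on the right by $C\lambda^{-j}\|h\|_j$. Use the result with $\lambda^\gamma$ in place of $\lambda$ and insert it into Lemma 4.2. Since $m-\gamma j=-j$,

$$\|h\|_0\le C\lambda^{-j}\|h\|_j+C\lambda^{-1}\|h\|_1+\exp(C\lambda^{\beta\gamma})\|F'(x)h\|.$$

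Two more applications of (4.7) finish the proof. □

We obtain (A3) and (A4) by duality, as is done in quantitative Runge approximation [19]. For a unit vector $\eta\in Y$, let $w\in V_x$ solve

$$\mathfrak a_x(v,w)=\langle\mathcal Cv,\eta\rangle\qquad\forall v\in V_x.$$

Then $\Delta w+k^2w=0$ in $\Omega_x$ and $\mathcal M(w)\le C$. Let $\psi$ be $\partial_\nu w$ multiplied by the surface Jacobian of $\Gamma\to\Gamma_x$. Green's formula and (4.2) give

$$\langle F'(x)h,\eta\rangle=\int_\Gamma h\,g_x\psi. \tag{4.8}$$

Let $\Pi$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ for the eigenvalues up to $C_1\lambda^\gamma$, and let $W\subset Z$ be its range. Put

$$\mathcal N(\eta)=\|\Pi(g_x\psi)\|_0+e^{-c\lambda},$$

with $c$ from (4.4). The next lemma says that $g_x\psi$ is controlled by its low frequencies up to an exponentially small term, although $\Gamma_x$ need not be analytic.

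**Lemma 4.5** *If $C_1$ is sufficiently large, then for all unit vectors $\eta$,*

$$\|g_x\psi\|_0\le C\mathcal N(\eta),\qquad \|w\|_{H^1(S_{1/\lambda})}\le C\lambda^{m-1/2}\mathcal N(\eta).$$

**Proof:** Put $\Psi=\|\psi\|_0+e^{-c\lambda}$. By (4.4) and Caccioppoli's inequality,

$$\|w\|_{L^2(S_{2/\lambda})}\le C\lambda^{-3/2}\Psi,\qquad\|w\|_{H^1(S_{1/\lambda})}\le C\lambda^{-1/2}\Psi. \tag{4.9}$$

Consider a ball of radius $1/\lambda$ centered on $\Gamma_x$. For $i\le j+1$, the rescaled boundary Schauder estimate bounds $|\nabla^iw|$ there by $C\lambda^{i+d/2}$ times the $L^2$ norm of $w$ on the doubled ball, intersected with $\Omega_x$. Square, integrate over the boundary patch, and sum over a cover with bounded overlap. With (4.9) this gives

$$\|\psi\|_i\le C\lambda^{i+3/2}\|w\|_{L^2(S_{2/\lambda})}\le C\lambda^i\Psi\qquad(i=1,\dots,j).$$

Apply Lemma 4.2 to $\psi$ with a large multiple of $\lambda$, and absorb the $H^1$ term. We find

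$$\Psi\le C\lambda^m\|g_x\psi\|_0+2e^{-c\lambda}.$$

On the other hand,

$$\|(1-\Pi)(g_x\psi)\|_0\le(C_1\lambda^\gamma)^{-j}\|g_x\psi\|_j\le CC_1^{-j}\lambda^{-m}\Psi. \tag{4.10}$$

For large $C_1$ these two inequalities imply $\Psi\le C\lambda^m\mathcal N(\eta)$. The assertions follow from (4.10) and (4.9). □

**Lemma 4.6** *There is $c_3>0$ such that, for real $h$ with $\|h\|_{C^1}\le c_3/\lambda$, all $h_1,h_2\in Z$ and all unit vectors $\eta$,*

$$|\langle F''(x+h)(h_1,h_2),\eta\rangle|\le C\lambda^{m+1}\|h_1\|_{C^1}\|h_2\|_{C^1}\,\mathcal N(\eta).$$

*Here $\mathcal N$ is formed at $x$, and $F''$ is extended bilinearly to $Z$.*

**Proof:** We move the boundary by a deformation confined to $S_{1/\lambda}$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and put

$$\Theta_h(\omega+\sigma n)=\omega+\big(\sigma+\chi(\lambda(\sigma-x(\omega)))\,h(\omega)\big)n,$$

extended by the identity. The displacement is linear in $h$, and its derivative is bounded by $C\lambda\|h\|_{C^1}$. If $h$ is real and $\lambda\|h\|_{C^1}$ is small, $\Theta_h$ maps $\Omega_x$ diffeomorphically onto $\Omega_{x+h}$.

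The function $\tilde u=u_{x+h}\circ\Theta_h\in V_x$ solves (4.1) with $\mathfrak a_x$ replaced by $\mathfrak a_x+\mathfrak d_h$. With $J=\det D\Theta_h$, the additional form is

$$\mathfrak d_h(u,v)=\int_{S_{1/\lambda}}\left(J\,D\Theta_h^{-1}D\Theta_h^{-\top}-\mathrm{Id}\right)\nabla u\cdot\nabla v-k^2(J-1)uv.$$

For small $c_3$, this expression is holomorphic on the ball $\|h\|_{C^1}<2c_3/\lambda$ of complex valued functions, and

$$|\mathfrak d_h(u,v)|\le Cc_3\|u\|_{H^1(S_{1/\lambda})}\|v\|_{H^1(S_{1/\lambda})}.$$

By a Neumann series, $\tilde u$ extends holomorphically to that ball. The equation $(\mathfrak a_x+\mathfrak d_h)(\tilde u-u_x,\cdot)=-\mathfrak d_h(u_x,\cdot)$ and the $C^1$ bound for $u_x$ near $\Gamma_x$ give

$$\|\tilde u\|_{H^1(S_{1/\lambda})}\le C\|u_x\|_{H^1(S_{1/\lambda})}\le C\lambda^{-1/2}.$$

For real $h$,

$$\langle F(x+h)-F(x),\eta\rangle=\mathfrak a_x(\tilde u-u_x,w)=-\mathfrak d_h(\tilde u,w).$$

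The right side is holomorphic on the complex ball. By Lemma 4.5 it is bounded there by $C\lambda^{m-1}\mathcal N(\eta)$. Cauchy's estimate for its second derivative on the ball of half the radius proves the lemma. □

**Proof of Theorem 4.1:** We have already seen (A1). Lemma 4.4 with $\lambda=(4CR/t)^{1/s}$ gives (A2) with the stated $q$, if $c_0$ is large and $t_0$ is small.

For the remaining conditions take $\lambda=C_2t^{-1/q}$, with $C_2$ so large that $e^{-c\lambda}\le\kappa(t)^4$. Suppose that $y'\in Y$ and $A\ge0$ satisfy

$$|\langle y',\eta\rangle|\le A\,\mathcal N(\eta)\qquad\text{for all unit vectors }\eta. \tag{4.11}$$

By (4.8), the right side is the support function of the weakly compact convex set

$$\{F'(x)r+y'':\ r\in W,\ \|r\|_0\le A,\ \|y''\|\le Ae^{-c\lambda}\}.$$

By the separation theorem, $y'$ lies in this set. Thus there is $r\in W$ with

$$\|r\|_0\le A,\qquad\|y'-F'(x)r\|\le A\kappa(t)^4. \tag{4.12}$$

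For $y'=F'(x)h$, formula (4.8) and Lemma 4.5 give (4.11) with $A=C\|h\|_0$. On $W$ we have

$$\|r\|_s\le(C_1\lambda^\gamma)^s\|r\|_0\le Ct^{-a}\|r\|_0.$$

So (A3) holds with $\tilde h=r$ for small $t_0$.

Finally, let $x,x',z$ be as in (A4), and put $x_\sigma=x+\sigma(x'-x)$. Then

$$y':=L(x')z-L(x)z=\int_0^1F''(x_\sigma)(x'-x,\,z-x_\sigma)\,d\sigma.$$

Since $\dim\Gamma\le2$, the Gagliardo–Nirenberg inequality gives $\|h\|_{C^1}\le C\|h\|_0^{1-2/s}\|h\|_s^{2/s}$. With $\alpha=2(s-2)/(ps)$ it follows that

$$\|x'-x\|_{C^1}\le Ct^{\alpha/2},\qquad \|x'-x\|_{C^1}\|z-x_\sigma\|_{C^1}\le Ct^\alpha.$$

The inequality $p<p_*$ is equivalent to $\alpha>a+(m+1)/q$. In particular $\alpha>2/q$, so $\|x'-x\|_{C^1}\le c_3/\lambda$ for small $t$. Lemma 4.6 now gives (4.11) with

$$A=Ct^{\alpha-(m+1)/q}.$$

Choose $b$ strictly between $a$ and $\alpha-(m+1)/q$. For small $t_0$ we have $A\le t^b$, and (4.12) proves (A4). □

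If $X_M$ is spanned by the eigenfunctions of $(1-\Delta_\Gamma)^{1/2}$ with eigenvalue at most $M$, then (A6) holds with $\rho_X=M^{-s}$. For starlike boundaries these spaces consist of trigonometric polynomials or spherical harmonics. Theorem 4.1 then has the following consequence.

**Corollary 4.7** *Use these spaces, let $x_*$ have values in $I$, let $R>\|x_*\|_s$, and assume (A5).*

*(i) In Example 1 with $f\ge0$ and $s\ge6$, the results of sections 2 and 3 hold for every $1<p<2(s-2)/(s+1)$, with*

$$\tau=M^{-s}+|\log(\delta+\rho_Y)|^{-s}.$$

*(ii) In Example 2, let $x_*\in C^\infty$, $1<p<2$ and $0<\varepsilon<1$. For every wave number and incident direction there is $s_0$ such that, for $s\ge s_0$, Theorems 2.2 and 3.2 and their corollaries hold with $1/a\ge1-\varepsilon$ and $q\ge(1-\varepsilon)s$.*

**Remarks**

(1) Part (ii) concerns the complex step followed by taking the real part. We make no assertion about the variant in which (1.2) is restricted to real $z$.

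(2) The exponent $s$ of the logarithm in (i) is sharp when $\Omega$ is a ball. The spherical harmonic coefficients of $u_x-u_{x'}$ on $\partial\Omega$ decay geometrically, uniformly for $x,x'\in U$. Consider the sphere $\{h\in X_M:\|h\|_0=cM^{-s}\}$ with small $c$. By the Borsuk–Ulam theorem it contains an $h$ for which the coefficients belonging to $x_*+h$ and $x_*-h$ agree up to degree $c'M$. These two boundaries are $2cM^{-s}$ apart, while their data differ by at most $Ce^{-c''M}$.

(3) The tangential cone condition of [13] fails in the setting of (i). Let $D$ and $\Omega$ be concentric discs of radii $1$ and $2$, with $\Sigma=\partial\Omega$, $f=1/2$ and $x_*=0$. Take $h=\sigma\cos l\varphi$ with $\sigma=l^{-s-1}$. Separation of variables gives $\|F'(0)h\|=O(2^{-l}\sigma)$. The second order term of the state has boundary values

$$\left(\tfrac12-l\tanh(l\log2)\right)h^2$$

on $\Gamma$, and its mean value is the same on both circles. The remainder is $O(l^3\sigma^3)$, so $\|F(h)-F(0)\|\ge cl\sigma^2$ for large $l$. Hence $\|h\|_s\to0$, while

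$$\frac{\|F(h)-F(0)-F'(0)h\|}{\|F(h)-F(0)\|}\longrightarrow1.$$

No cone constant below $1$ is possible in any neighborhood of $x_*$.
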